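# Limit laws of anomalous edges in scale-free random graphs

Claude

*Autonomous unpublished manuscript*

**Public summary**

- Shuffling community labels within degree classes gives a null law for the number of anomalous edges. We study the set of all such laws on one large random graph.
- For power-law degrees with exponent $2<\tau<3$, we find the exact order of variance above which every null law is asymptotically normal.
- In the configuration model, the limit set for two well-mixed communities changes at infinitely many exponents, the largest being $(5+\sqrt{13})/4$.

**Abstract:** The number of edges between communities can be calibrated by permuting labels among vertices of equal degree. We ask which null laws arise on a single graph as the labeling varies. Call a two-community labeling mixed if it differs from every function of the degree on a fixed positive fraction of the vertices. In a uniform simple graph whose degrees have a bounded moment of order greater than one, all mixed labelings have asymptotically normal null laws simultaneously. In the configuration model with independent power-law degrees of exponent $\tau\in(2,3)$, this holds if and only if $\tau>(5+\sqrt{13})/4$. This value is the first of an explicit sequence of critical exponents decreasing to 2, and we determine all limit laws strictly between consecutive ones. For these power-law degrees we also find, in both models, the sharp variance threshold for simultaneous normality with any number of communities.

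**Keywords:** anomalous edges; stratified permutation; scale-free network; configuration model; phase transition

**2020 Mathematics Subject Classification:** 05C80; 60C05; 60F05

## 1 Introduction

An edge is anomalous when its endpoints belong to different communities. Tian and Feng [1] proposed comparing the number of such edges with its law under random permutations of the labels within degree classes. They proved asymptotic normality for two communities when one community has bounded degrees, the maximum degree is $o(\sqrt n)$, and certain averages converge. A stratified test for signed networks had been treated by a similar method in Ref. [2].

More is known without stratification. For independent, identically distributed labels, normality was characterized in Ref. [3] for uniform colors and in Ref. [4] for two biased colors. Unrestricted permutations are studied in Refs. [5, 6]. For stratified permutations, Ref. [7] gives Berry–Esseen bounds for linear statistics. These results treat one label distribution at a time.

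The degree condition of Ref. [1] fails in scale-free networks with exponent $2<\tau<3$. Yet stratification by degree seems well suited to them, because the largest hubs have distinct degrees and their labels never move. Does this make the null law normal for every labeling, including those read off from the graph? If not, which laws can occur?

We answer these questions for uniform simple graphs and for the configuration model. The answer is governed by ties among hubs. Two hubs of equal degree have slightly different numbers of neighbors in each other degree class, and a labeling can align all these differences. Each multiplicity of a tie then produces its own phase transition. The scale $n^{2/(2\tau-1)}$ of the largest repeated degree was identified by Krapivsky and Redner [8]. To our knowledge, its effect on permutation laws has not been studied.

Section 2 introduces the models. Section 3 proves simultaneous normality (Theorem 1) and locates its variance threshold (Theorem 2). Section 4 determines the limit laws for two communities (Theorems 3 and 4), and Section 5 discusses their consequences.

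## 2 The number of anomalous edges

Let $G$ be a multigraph on $[n]$ with degrees $d_i$. For $i\ne j$, let $l_{ij}$ be the number of edges between $i$ and $j$. Put $l_{ii}=0$, since loops are never anomalous, and let $A=(l_{ij})$. The *class* $V_d=\{i:d_i=d\}$ has size $n_d$. Two distinct vertices of one class form a *tied pair*.

A *labeling* $W$ assigns a community to each vertex. Let $X$ be obtained from $W$ by independent uniform permutations of the classes, and set
$$U=\sum_{i<j}l_{ij}I(X_i\ne X_j).$$
With $G$ fixed, let $\sigma_W^2=\operatorname{Var}U$. If $\sigma_W>0$, the *null law* $\mu_W$ is the law of $(U-\mathbb EU)/\sigma_W$. We write $\rho$ for the 1-Wasserstein distance and $\rho_H$ for the associated Hausdorff distance. The laws with second moment at most one form a $\rho$-compact set, on which $\rho$ metrizes weak convergence.

If $W$ is a function of the degree, then $U$ is constant. The next definition keeps us away from this case.

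**Definition 1.** A labeling is *binary* if its values lie in $\{-1,1\}$. Let $m_d$ be its number of negative vertices in $V_d$. For fixed $0<\varepsilon<1/2$, a binary labeling is *$\varepsilon$-mixed* if $\sum_d\min(m_d,n_d-m_d)\ge\varepsilon n$.

Given the degrees, UG denotes the uniform simple graph. CM denotes the configuration model, the multigraph obtained from a uniform matching of the half-edges. We use one of two assumptions.

**Assumption 1.** The degrees are at least 2, have even sum, and satisfy $\sum_i d_i^{1+\gamma}=O(n)$ for a fixed $\gamma>0$.

**Assumption 2.** The degrees are i.i.d. on $\{2,3,\dots\}$, with $\mathbb P(d_1=d)\asymp d^{-\tau}$ for all $d\ge2$ and a fixed $\tau\in(2,3)$. If their sum is odd, $d_n$ is increased by one.

The notations whp (with probability tending to one), $O_P$ and $o_P$ refer to the random graph. Positive constants $c,C$ never depend on $n$ or $W$. Assumption 2 implies Assumption 1 whp for any $\gamma<\tau-2$.

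Under Assumption 1,
$$M:=\sum_i d_i\asymp n,\qquad d_{\max}\le Cn^{1/(1+\gamma)},\qquad \sum_{i:\,d_i>x}d_i\le Cnx^{-\gamma}. \tag{1}$$
Hence the sum $J$ of the $d_{\max}$ largest degrees is $o(n)$. The Erdős–Gallai inequalities follow for large $n$, so UG is well defined.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that sum to zero on every class. For a vertex $i$ and a tied pair $u,v$, put
$$N_d(i)=\sum_{j\in V_d}l_{ij},\qquad \delta_d=N_d(u)-N_d(v),\qquad L_{uv}=\sum_d|\delta_d|.$$
Vector norms are Euclidean and matrix norms are operator norms.

## 3 Asymptotic normality

We start with a bound for a fixed graph and labeling. For a real symmetric matrix $B$, define $F_B=\sum_{i<j}B_{ij}I(X_i=X_j)$ and
$$\kappa(B)=\|\Pi B\Pi\|+\max\Big|\sum_k(B_{ik}-B_{jk})\big(\mathbb P(X_k=\omega)-\mathbb P(X_k=\omega')\big)\Big|.$$
The maximum is over tied pairs $i,j$ and labels $\omega,\omega'$ that occur in their class. Note that $U+F_A$ is constant and that, for every labeling,
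$$\kappa(A)\le\|\Pi A\Pi\|+\max_{u,v\text{ tied}}L_{uv}. \tag{2}$$

The following lemma adapts the idea of Chatterjee's second order Poincaré inequalities [9] to transpositions. We do not optimize its rate.

**Lemma 1.** If $\sigma^2=\operatorname{Var}F_B>0$, the law of $(F_B-\mathbb EF_B)/\sigma$ is within $\rho$-distance $C\sqrt{\kappa(B)/\sigma}$ of $N(0,1)$. The constant $C$ is absolute.

**Proof.** Assume $\sigma=1$ and write $\kappa=\kappa(B)$. The distance is at most 2, so we may assume $\kappa\le1$. Identify the labels with orthonormal vectors.

For a tied pair $e=\{i,j\}\subset V_d$ with $i<j$, put $w_e=1/n_d$, $b_e=\mathbf e_i-\mathbf e_j$ and $z_e=X_j-X_i$. Then $\sum_ew_eb_eb_e^\top=\Pi$. Let $T_e$ exchange the two labels, let $\nabla_e=T_e-\mathrm{Id}$, and let $\mathcal L=\sum_ew_e\nabla_e$. By Ref. [10] and tensorization, $\mathcal L$ has spectral gap at least one:
$$\operatorname{Var}Y\le\tfrac12\sum_ew_e\mathbb E(\nabla_eY)^2. \tag{3}$$

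*Step 1. Gradient bounds.* On the functions $I(X_i=X_j)$, the operator $\mathcal L$ acts through a symmetric Markov generator on pairs with total jump rate at most 2. Their span is therefore spanned by eigenfunctions with eigenvalues in $[-4,0]$. Writing $x_e=\nabla_eF_B$, we obtain
$$\sum_ew_e\mathbb Ex_e^2\le8. \tag{4}$$

With $g=Bb_e$, we have $x_e=\sum_{k\notin e}g_k\langle z_e,X_k\rangle$. Thus, for disjoint $e$ and $f$, the difference $\nabla_fx_e$ equals
$$D_{ef}:=(b_e^\top Bb_f)\langle z_e,z_f\rangle.$$
Use this formula to define $D_{ef}$ for all $e,f$. Then $|D_{ef}|\le4\kappa$. The map $Qy=\sum_ew_ey_e\,b_e\otimes z_e$ on $\ell^2(w)$ satisfies $QQ^*\preceq2\Pi\otimes\mathrm{Id}$, and $D$ is the kernel of $Q^*(\Pi B\Pi\otimes\mathrm{Id})Q$. Hence
$$\sum_fw_f\Big(\sum_ew_eD_{ef}y_e\Big)^2\le4\kappa^2\sum_ew_ey_e^2. \tag{5}$$

Now fix $e=\{i,j\}$, and let a prime denote conditioning on $X_i,X_j$. Since class sums are deterministic,
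$$x_e=\Big\langle z_e,\sum_kg_k\mathbb EX_k\Big\rangle+\Big\langle z_e,\sum_k(\Pi g)_kX_k\Big\rangle+\tfrac12(g_i-g_j)\|z_e\|^2.$$
The first and last terms are $O(\kappa)$. The second sum has conditional mean $(\Pi g)_i(X_i-p)+(\Pi g)_j(X_j-p)$, where $p$ is the average of the other labels in the class, or zero if there are none. As $\|\Pi g\|\le\sqrt2\kappa$, we get $|\mathbb E'x_e|\le C\kappa$.

Conditionally, the remaining labels are shuffled within the classes with $i,j$ removed. With the corresponding weights, $\frac12\sum_fw'_f(\nabla_fx_e)^2\le2\|\Pi g\|^2\le4\kappa^2$ pointwise. Applying (3) conditionally to $x_e$ and to $x_e^2$ gives $\mathbb E'x_e^2\le C\kappa^2$ and $\operatorname{Var}'(x_e^2)\le16\kappa^2\mathbb E'x_e^2$. By (4),
$$\sum_ew_e\mathbb Ex_e^4\le C\kappa^2. \tag{6}$$

*Step 2. A variance estimate.* Let $F=F_B-\mathbb EF_B$ and $\widetilde F=\int_0^te^{s\mathcal L}F\,ds$, where $t\ge1$. By the spectral gap, $\operatorname{Var}\widetilde F\le1$. Moreover, $\widetilde F$ is the centered statistic of $t$ times an average of copies of $B$, with rows and columns permuted within classes. The seminorm $\kappa(\cdot)$ is invariant under these permutations. So (4)–(6) hold for $\widetilde F$, with $t\kappa$ in place of $\kappa$.

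Put $y_e=\nabla_e\widetilde F$ and $\Gamma=\frac12\sum_ew_ex_ey_e$. Then
$$2\nabla_f\Gamma=\sum_ew_ey_e\nabla_fx_e-T_f\sum_ew_ex_e\nabla_fy_e.$$
The pairs meeting a given pair have total weight at most 2. By (5) and the Cauchy–Schwarz inequality,
$$\sum_fw_f\mathbb E\Big(\sum_ew_ey_e\nabla_fx_e\Big)^2\le C\kappa^2+C\sum_{e\cap f\ne\emptyset}w_ew_f\,\mathbb E\big[y_e^2\big(x_e^2+(T_fx_e)^2+\kappa^2\big)\big].$$
This is at most $Ct^2\kappa^2$ by (4) and (6). The same bound holds with $x$ and $y$ interchanged, so (3) yields $\operatorname{Var}\Gamma\le Ct^2\kappa^2$.

*Step 3. Stein's method.* It suffices to bound $\mathbb E[F\phi(F)-\phi'(F)]$ when $|\phi|,|\phi'|,|\phi''|\le2$ (see Ref. [11]). We have $F=-\mathcal L\widetilde F+e^{t\mathcal L}F$, and the last term has $L^2$ norm at most $e^{-t}$. Reversibility and Taylor's formula give $\mathbb E\Gamma=1+O(e^{-t})$ and
$$\mathbb EF\phi(F)=\mathbb E\Gamma\phi'(F)+O\Big(e^{-t}+\sum_ew_e\mathbb E|y_e|x_e^2\Big).$$
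The last sum is $O(\kappa)$ by (4) and (6). The distance is therefore $O(t\kappa+e^{-t})$. Take $t=\kappa^{-1/2}$. ∎

We next collect edge probabilities, for fixed degrees satisfying Assumption 1. In UG, since $J=o(M)$, Corollary 2 of Gao and Ohapkin [12] gives
$$\mathbb P(ij\in G\mid H\subset G)=(1+o(1))\frac{d_i'd_j'}{M+d_i'd_j'},\qquad d_i'=d_i-\deg_H(i). \tag{7}$$
This holds uniformly over possible subgraphs $H$ with $o(M)$ edges and pairs $ij\notin H$. In CM, counting matchings gives the factorial moments
$$\mathbb E\prod_{i<j}(l_{ij})_{k_{ij}}=\frac{\prod_i(d_i)_{k_i}}{(M-1)(M-3)\cdots(M-2k+1)}, \tag{8}$$
where $k_{ij}=k_{ji}$, $k_i=\sum_{j\ne i}k_{ij}$ and $k=\sum_{i<j}k_{ij}$.

Put $q_{ij}=d_id_j/M$. In both models, $\mathbb E\prod_j(l_{ij})_{k_j}\le\prod_j(2q_{ij})^{k_j}$ for each $i$ and large $n$. For $0\le\alpha_j\le1$, expansion in factorial moments gives $\mathbb E\exp(\sum_j\alpha_jl_{ij})\le\exp(4\sum_j\alpha_jq_{ij})$. Consequently,
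$$\mathbb P\Big(\sum_j\alpha_jl_{ij}>4\sum_j\alpha_jq_{ij}+5\log n\Big)\le n^{-5}. \tag{9}$$

A tied pair $u,v$ has an exact symmetry, which is the trade used in Curveball algorithms [13]. Define a $\sigma$-field $\mathcal F_{uv}$ and a set of $S\le2d_u$ *items* as follows.

- In UG, condition on $l_{uv}$, on all edges avoiding $u,v$, and on all sums $l_{uj}+l_{vj}$. The items are the other vertices adjacent to exactly one of $u,v$.
- In CM, condition on the matching up to permutations of the $2d_u$ half-edges at $u,v$. The items are these half-edges in a fixed representative of the orbit.

Given $\mathcal F_{uv}$, a uniform half of the items goes to $u$. Let $S_d$ count the items leading to $V_d\setminus\{u,v\}$, and let $H_d$ count those among them given to $u$. Then $H_d$ is hypergeometric and symmetric about $S_d/2$, and $\delta_d=2H_d-S_d$. In UG we also have $S_d\le n_d$. This last inequality accounts for the difference between the models.

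Suppose a function of the chosen half changes by at most 4 when two items are exchanged. By Azuma's inequality, with conditional probability at least $1-n^{-5}$, it differs from its conditional mean by at most
$$C\sqrt{d_u\log n}. \tag{10}$$

**Lemma 2.** Under Assumption 1, in either model, whp every tied pair satisfies
$$\max_d|\delta_d|\le C\sqrt{d_u\log n},\qquad L_{uv}\le\sum_d\sqrt{S_d}+C\sqrt{d_u\log n}.$$

**Proof.** Given $\mathcal F_{uv}$, the variable $\delta_d$ has mean zero and variance at most $S_d$. Apply (10) to each $\delta_d$ and to $L_{uv}$, and take a union bound. ∎

**Lemma 3.** Under Assumption 1, in either model, whp every $\varepsilon$-mixed labeling has $\sigma_W^2\ge cn$.

**Proof.** Choose a constant $d_*$ such that at most $\varepsilon n/2$ degrees exceed $d_*$. For each $\varepsilon$-mixed labeling, some class $V_d$ with $d\le d_*$ contains at least $\varepsilon n/(2d_*)$ vertices of each sign.

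Consider any class with $d\le d_*$ and $n_d\ge\varepsilon n/d_*$. By (7) or (8), its number of internal non-loop edges has mean of order $n$ and variance $o(n^2)$. Indeed, disjoint pairs factorize asymptotically and the remaining terms contribute $O(n)$. Since its degrees are bounded, whp each such class contains an induced matching with $cn$ edges.

Group these edges in twos, $ij$ and $i'j'$, and put $e=\{i,i'\}$ and $f=\{j,j'\}$. Then $|b_e^\top Ab_f|\ge2$. Apply each of these disjoint transpositions to $X$ independently with probability $1/2$, which preserves its law. Given $X$, the Fourier coefficient of $U$ at the two coins for $e,f$ is $\pm D_{ef}/4$, with $B=A$. It has absolute value at least one when both $e$ and $f$ carry unequal labels, an event of probability at least $c$. Parseval's identity completes the proof. ∎

**Theorem 1.** In UG under Assumption 1, there is $c=c(\gamma)>0$ such that whp
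$$\rho(\mu_W,N(0,1))\le n^{-c}$$
simultaneously for all $\varepsilon$-mixed labelings. The same holds for all labelings, with any number of communities, that satisfy $\sigma_W^2\ge\varepsilon n$.

**Proof.** Let $x\ge1$. The edges with both endpoint degrees at most $x$ contribute at most $x$ to $\|A\|$. Bounding the other edges by the Frobenius norm and using (1), we get $\|A\|\le x+C\sqrt n\,x^{-\gamma/2}$. Since $S_d\le n_d$, the Cauchy–Schwarz inequality gives
$$\sum_d\sqrt{S_d}\le\sqrt{2xd_{\max}}+\Big(\sum_dd^{1+\gamma}n_d\sum_{d>x}d^{-1-\gamma}\Big)^{1/2}\le\sqrt{2xd_{\max}}+C\sqrt n\,x^{-\gamma/2}.$$
Take $x$ to be a small power of $n$. By (2) and Lemma 2, whp $\kappa(A)\le n^{1/2-c'}$ for every labeling, where $c'=c'(\gamma)>0$. Now apply Lemmas 1 and 3. ∎

From now on Assumption 2 is in force. For $n^{1/\tau}\le h\le n^{2/3}$, define
$$K=K(h)=\begin{cases}\min\{h^{1/(\tau-1)},\,n/h\}&\text{in UG},\\ \min\{h^{1/(\tau-1)},\,n^{1/\tau}\}&\text{in CM},\end{cases}\qquad\Lambda(h)=hK^{3-\tau}.$$
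Informally, a vertex of degree $h$ has about $hd^{1-\tau}$ neighbors in $V_d$ for $d\le K$. Summing the square roots of these numbers gives the order $\sqrt{\Lambda(h)}$.

We have $n^{1/6}\le K\le n^{1/\tau}$, so $\Lambda(h)/h$ is at least a positive power of $n$. The ratio $\Lambda(th)/\Lambda(h)$ lies between $t^{\tau-2}$ and $t^2$. For $r\ge2$, put $a_r=r/(r\tau-1)$ and define $\theta_r$ by $\Lambda(n^{a_r})=n^{\theta_r}$. Explicitly,
$$\theta_r=\begin{cases}\min\Big\{\dfrac{2a_r}{\tau-1},\ 3-\tau+(\tau-2)a_r\Big\}&\text{in UG},\\[2mm] \min\Big\{\dfrac{2a_r}{\tau-1},\ a_r+\dfrac{3-\tau}{\tau}\Big\}&\text{in CM}.\end{cases} \tag{11}$$
These exponents decrease strictly in $r$, and
$$\theta_2>a_2,\qquad \theta_r>\frac{2}{\tau(\tau-1)}>\frac{2(3-\tau)}{\tau}. \tag{12}$$

**Lemma 4.** Let $T$ be the set of vertices that belong to a tied pair.

(a) $\sup_{x\ge1}x^{\tau-1}\#\{i:d_i\ge x\}=O_P(n)$, and $\sum_{i\in T}d_i^2=O_P(n^{3/\tau})$.

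(b) For $r\ge2$, the largest $d$ with $n_d\ge r$ is $O_P(n^{a_r})$.

(c) Suppose $h/n^{1/\tau}\to\infty$, and let $Z$ count the $d\in[h,2h]$ with $n_d=r$. Then
$$\mathbb P(Z\ge1)\ge\big(1+C(h/n^{a_r})^{r\tau-1}\big)^{-1}-o(1).$$
If $h=o(n^{a_r})$, then $Z\to\infty$ in probability.

(d) With $K=K(h)$ and $m=\lceil nK^{-\tau}\rceil$, whp $\sum_{K\le d\le2K}\min(n_d,m)\ge cnK^{1-\tau}$.

**Proof.** The parity correction can be ignored, since $d_n=O_P(1)$.

(a) The first claim follows from Daniels' identity $\mathbb P(\sup_tF_n(t)/t\ge B)=1/B$, valid for $B\ge1$ and the uniform empirical distribution function $F_n$ [14]. The sum in the second claim has mean at most $C\sum_dd^2\min(nd^{-\tau},n^2d^{-2\tau})\le Cn^{3/\tau}$.

(b) We have $\mathbb E\sum_{d\ge x}\binom{n_d}{r}\le Cn^rx^{1-r\tau}$.

(c) Since $nh^{-\tau}\to0$, the multinomial formula gives $\mathbb EZ\asymp n^rh^{1-r\tau}$ and $\mathbb EZ(Z-1)\le(1+o(1))(\mathbb EZ)^2$. Apply the second moment method.

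(d) For these $d$ we have $\mathbb En_d\asymp m\ge1$, so the sum has mean at least $cKm$. By the Efron–Stein inequality, its variance is at most $CnK^{1-\tau}$. As $nK^{1-\tau}\to\infty$, Chebyshev's inequality applies. ∎

**Lemma 5.** In either model,
$$\|\Pi A\Pi\|^2=O_P\big(n^{a_2}\log n+n^{2(3-\tau)/\tau}\big).$$
For $n^{1/\tau}\le h\le n^{2/3}$, the maximum of $L_{uv}$ over tied pairs of degree at most $2h$ is $O_P(\sqrt{\Lambda(h)})$.

**Proof.** Put $\Delta=\max_{j\in T}d_j$, $\nu=M^{-1}\sum_{j\in T}d_j^2$ and $y=\sqrt{\Delta\log n}$. Apply (9) with $\alpha_j=I(j\in T)d_j/\Delta$. Whp, for all $i$,
$$\sum_{j\in T}l_{ij}(d_j+y)\le4\nu d_i+5y^2+yd_i\le(4\nu+5y)(d_i+y).$$
By the Schur test, the restriction of $A$ to $T$ has norm at most $4\nu+5y$. The range of $\Pi$ is supported on $T$, so Lemma 4 gives the first claim.

For the second, work on the event that the supremum in Lemma 4(a) is at most $Bn$, and allow constants to depend on $B$. By (9), whp, for all relevant pairs and all dyadic $x$,
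$$\sum_{x\le d<2x}S_d\le C(hx^{2-\tau}+\log n).$$
Note that $hK^{2-\tau}\ge K\ge n^{1/6}$. The Cauchy–Schwarz inequality on each block with $x\le K$ bounds the total contribution of these blocks to $\sum_d\sqrt{S_d}$ by
$$C\sum_{x\le K\text{ dyadic}}\sqrt{hx^{3-\tau}}\le C\sqrt{\Lambda(h)}.$$

The remaining blocks satisfy $\sum S_d\le ChK^{2-\tau}$. We bound their contribution in three cases.

- If $K=h^{1/(\tau-1)}$, use $\sqrt{S_d}\le S_d$. The bound is $ChK^{2-\tau}=C\sqrt{\Lambda(h)}$.
- If $K=n^{1/\tau}$ in CM, at most $CK$ of these classes are nonempty. The bound is $C\sqrt{K\cdot hK^{2-\tau}}=C\sqrt{\Lambda(h)}$.
- If $K=n/h$ in UG, use $S_d\le n_d$. The block at $x$ contributes at most $C\sqrt{nx^{2-\tau}}$, and these terms sum to at most $C\sqrt{nK^{2-\tau}}=C\sqrt{\Lambda(h)}$.

Lemma 2 finishes the proof. ∎

For a union $R$ of classes, let $E_R$ consist of the vectors supported on $R$ that sum to zero on each class. Let $\Pi_R$ be the orthogonal projection onto $E_R$, and put $g_d=\Pi_RA\mathbf 1_{V_d}$. Since $\Pi_R=\sum_{e\subset R}w_eb_eb_e^\top$,
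$$\|g_d\|\le\sum_{\{u,v\}\subset R\text{ tied}}|N_d(u)-N_d(v)|. \tag{13}$$
The next lemma shows that the order $\sqrt{\Lambda(h)}$ is attained in all directions of $E_R$ at once.

**Lemma 6.** Suppose $h/n^{1/\tau}\to\infty$ and $h\le n^{2/3}$, and fix $k$ and $\eta>0$. Let $R$ be a union of classes with degrees in $[h,2h]$, chosen from the degree sequence, with $|R|\le k$. In either model, given the degrees, with probability at least $1-\eta-o_P(1)$,
$$\Psi(y):=\sum_{K\le d\le2K}|\langle y,g_d\rangle|\ge c\sqrt{\Lambda(h)}\,\|y\|\qquad\text{for all }y\in E_R.$$
Here $c$ depends only on $k$, $\eta$ and the degree distribution.

**Proof.** All sums over $d$ are over $[K,2K]$. For large $n$ these classes are disjoint from $R$. Put $\lambda=hK^{1-\tau}\ge1$, so that $\Lambda(h)=K^2\lambda$.

*Step 1. There are enough items.* Choose $V_d'\subset V_d$ of size $\min(n_d,m)$, as in Lemma 4(d). Fix a tied pair $u,v\in R$. Let $Y_j=l_{uj}(1-l_{vj})$ in UG and $Y_j=l_{uj}$ in CM. Put $S_d'=\sum_{j\in V_d'}Y_j\le S_d$ and $Y=\sum_dS_d'$.

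For the vertices $j$ in question, $q_{uj}\asymp hK/n$. In UG we have $q_{uj}\le2$, so $\pi_j:=q_{uj}/(1+q_{uj})\le2/3$. All degrees involved tend to infinity. Thus (7) and inclusion–exclusion give $\mathbb EY_j\sim\pi_j(1-\pi_j)$ and $\mathbb EY_jY_{j'}\sim\mathbb EY_j\,\mathbb EY_{j'}$ for $j\ne j'$. In CM we use (8) directly. In both models,
$$\mathbb EY\asymp K\lambda,\qquad \mathbb EY(Y-1)\le(1+o(1))(\mathbb EY)^2,\qquad \mathbb E(S_d')^2\le C\lambda^2.$$
Apply Chebyshev's inequality to $Y$ and Markov's inequality to $\sum_d(S_d')^2$. With conditional probability at least $1-\eta-o_P(1)$, Hölder's inequality then gives, for every tied pair in $R$,
$$\sum_d\sqrt{S_d}\ge Y^{3/2}\Big(\sum_d(S_d')^2\Big)^{-1/2}\ge cK\sqrt\lambda. \tag{14}$$

*Step 2. One direction.* Fix a unit vector $y\in E_R$. Some tied pair in $R$ has $y_u-y_v\ge k^{-1/2}$. For this pair, $\langle y,g_d\rangle$ equals $(y_u-y_v)H_d$ plus an $\mathcal F_{uv}$-measurable term.

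If $1\le S_d\le S/2$, then conditionally
$$\operatorname{Var}H_d=\frac{S_d(S-S_d)}{4(S-1)}\ge\frac{S_d}{8}.$$
The fourth central moment is at most $CS_d^2$, by Hoeffding's comparison with sampling with replacement [15]. Symmetry and Hölder's inequality give $\mathbb E(|H_d-t|\mid\mathcal F_{uv})\ge c\sqrt{S_d}$ for every real $t$.

At most one $d$ has $S_d>S/2$, and its term in (14) is $O(\sqrt h)=o(\sqrt{\Lambda(h)})$. So $\mathbb E(\Psi(y)\mid\mathcal F_{uv})\ge c\sqrt{\Lambda(h)}$ on the $\mathcal F_{uv}$-measurable event $\{\sum_d\sqrt{S_d}\ge cK\sqrt\lambda\}$. By (10), on this event $\Psi(y)$ itself is at least half this bound, apart from a set of probability $n^{-5}$.

*Step 3. All directions.* By (13) and Lemma 5, the seminorm $\Psi/\sqrt{\Lambda(h)}$ has Lipschitz constant $O_P(1)$. Apply Step 2 to a net of the unit sphere of $E_R$ with mesh $1/\log n$. The net has $O(\log^kn)$ points, so a union bound completes the proof. ∎

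**Theorem 2.** Under Assumption 2, consider either model, with $\theta_2$ given by (11). Let $s_n>0$.

(i) Uniformly over all labelings with $\sigma_W^2\ge s_n$, and with any number of communities,
$$\rho(\mu_W,N(0,1))=O_P\big((n^{\theta_2}/s_n)^{1/4}\big).$$

(ii) Let $\mathcal C_n$ be the event that some binary labeling has $\sigma_W^2\ge s_n$ and null law uniform on $\{-1,1\}$. If $s_n=O(n^{\theta_2})$, then $\liminf\mathbb P(\mathcal C_n)>0$. If $s_n=o(n^{\theta_2})$, then $\mathbb P(\mathcal C_n)\to1$.

Thus the null laws of all labelings with $\sigma_W^2\ge s_n$ converge uniformly to $N(0,1)$, in probability, if and only if $s_n/n^{\theta_2}\to\infty$.

**Proof.** By Lemma 4(b), Lemma 5 and (12), the right side of (2) is $O_P(n^{\theta_2/2})$. Lemma 1 gives (i).

For (ii), fix $t,\eta>0$ and let $h=tn^{a_2}$. By Lemmas 4(c) and 6, with probability at least $(1-\eta)/(1+Ct^{2\tau-1})-o(1)$ there is a class $\{u,v\}$ with
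$$L_{uv}^2\ge c(\eta)\Lambda(h)\ge c(\eta)\min(t^{\tau-2},t^2)\,n^{\theta_2}.$$
Give $u$ and $v$ opposite labels. Give every other class $V_d$ the constant label $\operatorname{sgn}\delta_d$, choosing either sign if $\delta_d=0$. Since $\delta_{d_u}=0$, the variable $U-\mathbb EU$ is uniform on $\{\pm L_{uv}/2\}$. For the first assertion, take $\eta=1/2$ and $t$ large. For the second, let $t$ and $\eta$ be arbitrarily small. ∎

## 4 Non-normal limit laws

Below the threshold of Theorem 2, the limits are built from small degree classes.

**Definition 2.** A *shuffle variable of order $k\ge2$* has the form $\sum_{i=1}^k\alpha_i\xi_i$, where $\sum_i\alpha_i=0$ and $\xi$ is a uniform rearrangement of a nonconstant vector in $\{-1,1\}^k$. Let $\mathcal Q_r$ be the $\rho$-closure of the variance-one laws of finite independent sums of centered normal variables and shuffle variables of order at most $r$.

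Thus $\mathcal Q_1=\{N(0,1)\}$, and $\mathcal Q_2$ is generated by weighted sums of fair signs. For $r\ge2$, the central limit theorem shows that the normal summands can be omitted without changing the closure.

These sets increase strictly with $r$. To see this, suppose $\xi$ has $m$ positive entries. The second moment of the shuffle variable, and for $k\ge3$ its third moment, are
$$\frac{4m(k-m)}{k(k-1)}\sum_i\alpha_i^2,\qquad \frac{8m(k-m)(k-2m)}{k(k-1)(k-2)}\sum_i\alpha_i^3. \tag{15}$$
The absolute skewness is therefore largest when $m=1$. Its maximum is then $(k-2)/\sqrt{k-1}$, by Wilkins' sharp bound on the skewness of $k$ numbers [16]. Independent sums cannot exceed the largest absolute skewness of their summands, and for fixed $r$ their standardized fourth moments are bounded. Hence, for $r\ge2$, the largest third moment in $\mathcal Q_r$ is exactly $(r-2)/\sqrt{r-1}$.

**Lemma 7.** Let $W$ be binary, let $\bar x=\mathbb EX$, and let $R$ be a union of classes. Put $A'=(\mathrm{Id}-\Pi_R)A(\mathrm{Id}-\Pi_R)$. Then
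$$U-\mathbb EU=\sum_{V_d\subset R}\zeta_d+U'+U'',\qquad \zeta_d=-\frac12\sum_{i\in V_d}(\Pi_RA\bar x)_iX_i,$$
where
$$U'=\mathbb E(U\mid X_i,\ i\notin R)-\mathbb EU=\mathbb EF_{A'}-F_{A'}.$$
The variables $\zeta_d$ and $U'$ are independent, and $\|U''\|_{L^2}\le C|R|\,\|\Pi A\Pi\|$.

**Proof.** Up to a constant, $U=-\frac14X^\top AX$. Write $X=\bar x+\xi+\xi'$, where $\xi=\Pi_RX$ and $\xi'=(\Pi-\Pi_R)X$ are independent and centered. Expanding gives the stated identities, with
$$U''=-\tfrac12\xi^\top A\xi'-\tfrac14\big(\xi^\top A\xi-\mathbb E\,\xi^\top A\xi\big).$$
The bound follows from $\|\xi\|^2\le|R|$ and $\operatorname{Cov}(\xi')\preceq2\Pi$. ∎

**Theorem 3.** Under Assumption 2, consider either model. Let $r\ge2$ and $\max(a_2,\theta_{r+1})<\beta<\theta_r$. Then, in probability,
$$\rho_H\big(\{\mu_W:\ W\text{ binary},\ \sigma_W^2\ge n^\beta\},\ \mathcal Q_r\big)\to0.$$

If $\tau\le(3+\sqrt5)/2$, then (12) gives $a_2<\theta_{r+1}$ for all $r$. In that range every $\mathcal Q_r$ with $r\ge2$ occurs, in simple graphs as well as in multigraphs.

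**Proof.** By Lemma 5 and (12), $\|\Pi A\Pi\|=o_P(n^{\beta/2})$.

*Step 1. Every null law is close to $\mathcal Q_r$.* Take $h=n^a$ with $a$ slightly larger than $a_{r+1}$, so that $\Lambda(h)=o(n^\beta)$. By Lemmas 4(b) and 5, whp every class of degree above $h$ has at most $r$ vertices, and every tied pair of degree at most $h$ has $L_{uv}=o(n^{\beta/2})$. The rest of this step is deterministic and uniform in $W$.

Fix $\eta>0$ and write $\sigma=\sigma_W\ge n^{\beta/2}$. Call a class *heavy* if it contains both labels and a pair $e$ with $|b_e^\top A\bar x|>\eta\sigma$. For $e=\{u,v\}$ we have $|b_e^\top A\bar x|\le L_{uv}$, so heavy classes have at most $r$ vertices. By (15), each has $\operatorname{Var}\zeta_d\ge c_r\eta^2\sigma^2$.

There are fewer than $\lceil4/(c_r\eta^2)\rceil$ heavy classes. Otherwise Lemma 7, applied to exactly that many, would give $\sigma\ge2\sigma-o(\sigma)$.

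Let $R$ be the union of the heavy classes. Then $\|U''\|_{L^2}=o(\sigma)$. For tied pairs inside $R$ we have $A'b_e=0$, and for the others $b_e^\top A'\bar x=b_e^\top A\bar x$. Also $\|\Pi A'\Pi\|\le\|\Pi A\Pi\|$. Thus $\kappa(A')\le2\eta\sigma$ for large $n$.

Since $\operatorname{Var}U'\le(1+o(1))\sigma^2$, Lemma 1 places $U'/\sigma$ within $C\sqrt\eta$ of a centered normal variable with the same variance. By the independence in Lemma 7, $\mu_W$ is within $C\sqrt\eta+o(1)$ of $\mathcal Q_r$. Let $\eta\to0$.

*Step 2. Every law in $\mathcal Q_r$ is approached.* By compactness, it suffices to approximate one variance-one sum of finitely many independent shuffle variables of order at most $r$. Take $h=n^a$ with $a$ slightly smaller than $a_r$, so that $a>1/\tau$ and
$$\ell:=\sqrt{\Lambda(h)}/\log n$$
satisfies $\ell/n^{\beta/2}\to\infty$.

By Lemma 4(c), whp we can assign to the summands distinct classes of the corresponding sizes, with degrees in $[h,2h]$. Let $R$ be their union. Label these classes as the summands prescribe, and let $\alpha\in E_R$ collect their coefficients. Then $\langle\alpha,X\rangle$ has the target law.

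Let $\mathcal D$ be the set of degrees of the classes outside $R$. The convex set
$$\Big\{\sum_{d\in\mathcal D}t_dg_d:\ -1\le t_d\le1\Big\}\subset E_R$$
has support function at least $\Psi$. By Lemma 6, whp it contains $-2\ell\alpha$.

We round the coefficients by the linear algebra argument familiar from Beck and Fiala [17]. Choose a vertex of the polytope of vectors $t\in[-1,1]^{\mathcal D}$ representing $-2\ell\alpha$. At most $|R|$ of its coordinates differ from $\pm1$. Round those to signs, and give each class $V_d$ with $d\in\mathcal D$ the resulting constant label.

By (13) and Lemma 2, each $g_d$ has norm $O(\sqrt{h\log n})=o(\ell)$. This controls both the rounding error and the contribution of the classes in $R$, so $\Pi_RA\bar x=-2\ell\alpha+o(\ell)$. In Lemma 7 we have $U'=0$, and hence
$$\big\|U-\mathbb EU-\ell\langle\alpha,X\rangle\big\|_{L^2}=o(\ell). \tag{16}$$
Therefore $\sigma_W\sim\ell$, and $\mu_W$ tends to the target law. ∎

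We finally return to mixed labelings. For $r\ge2$, define
$$\tau_r=\frac{2r+1+\sqrt{4r^2-2r+1}}{2r}.$$
This sequence decreases to 2. It begins with $\tau_2=(5+\sqrt{13})/4\approx2.151$, $\tau_3\approx2.095$ and $\tau_4\approx2.069$.

**Theorem 4.** In CM under Assumption 2, fix $0<\varepsilon<1/2$ and let $\mathcal M_n$ be the set of null laws of all $\varepsilon$-mixed labelings.

(i) $\sup_{\mu\in\mathcal M_n}\rho(\mu,N(0,1))\to0$ in probability if and only if $\tau>(5+\sqrt{13})/4$.

(ii) If $r\ge2$ and $\tau_{r+1}<\tau<\tau_r$, then $\rho_H(\mathcal M_n,\mathcal Q_r)\to0$ in probability.

**Proof.** In the CM line of (11), the second entry is at least one exactly when $a_r\ge2-3/\tau$. In that case the first entry exceeds one, because
$$2(2\tau-3)-\tau(\tau-1)=(\tau-2)(3-\tau)>0.$$
So $\theta_r-1$ has the sign of $-2r\tau^2+(4r+2)\tau-3$, which is the sign of $\tau_r-\tau$.

If $\tau>\tau_2$, then $\theta_2<1$, and Lemma 3 and Theorem 2(i) give normality. In case (ii), Lemma 3 and Step 1 of Theorem 3, with $\beta$ slightly below one, show that every member of $\mathcal M_n$ is close to $\mathcal Q_r$.

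For the remaining assertions we modify the earlier constructions. Choose a constant $d_*$ with $\mathbb P(d_1\le d_*)>2\varepsilon$, and relabel each class of degree at most $d_*$ so that it is split as evenly as possible. Whp the resulting labeling is $\varepsilon$-mixed. By (13) and Lemma 2, this changes $\Pi_RA\bar x$ by $O(\sqrt{h\log n})$. An exchange within one of these classes changes $U$ by at most $2d_*$, so (3) gives $\operatorname{Var}U'\le d_*^2n$.

In case (ii), apply this modification to Step 2 of Theorem 3 with $\beta=1$. Since $\ell/\sqrt n\to\infty$, (16) remains valid. This proves (ii).

If $\tau\le\tau_2$, then $\theta_2\ge1$. Apply the modification to the labeling in Theorem 2(ii), with $\eta=1/2$, $t\ge1$ and $R=\{u,v\}$. With probability bounded away from zero, Lemma 7 writes $U-\mathbb EU$ as a fair sign times a number at least $ct^{(\tau-2)/2}\sqrt n$, plus a term of $L^2$ norm at most $(d_*+o(1))\sqrt n$. Here $c$ does not depend on $t$. For large fixed $t$, the null law is close to that of a fair sign and hence bounded away from $N(0,1)$. This completes (i). ∎

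## 5 Discussion

On almost all simple graphs with degrees satisfying Assumption 1, Theorem 1 justifies the normal approximation for every mixed labeling at once. Both communities may contain hubs, and the maximum degree may far exceed $\sqrt n$. The result differs in kind from Ref. [1], which treats deterministic graphs and centers at the mean under independent labels. We treat typical graphs and use the exact permutation mean and variance.

The failure of normality can affect the size of a test. The set $\mathcal Q_4$ contains the law with mass $1/4$ at $-\sqrt3$ and mass $3/4$ at $1/\sqrt3$. So whenever Theorem 3 or Theorem 4(ii) applies with $r\ge4$, there are label counts for which the lower-tail normal test of nominal level 5% has limiting size 25%. These counts are chosen using the graph, and we do not claim that they are typical. Our theorems concern only the accuracy of the normal approximation. They do not correct for selecting a partition because it has few anomalous edges.

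We have not determined the full limit sets at the boundary values $\tau=\tau_r$ and $\beta=\theta_r$, for variance cutoffs below the range of Theorem 3, or for more than two communities.
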